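\documentclass[12pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\wt}{wt}
\newcommand{\eps}{\varepsilon}

\title{Read-$k$ resolution does not simulate\\ read-$(k+1)$ resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Buss and Yolcu showed that a resolution refutation can be made regular at
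  polynomial cost once the formula is supplied with enough equivalent copies
  of its variables. We ask how much a single copy is worth. With $k$~copies,
  regular resolution amounts to read-$k$ resolution, in which each variable is
  resolved on at most $k$~times on a path. For fixed $k<K$, let
  $\theta=(K-k)/(K-1)$. We prove that $n$-variable formulas with
  polynomial-size read-$K$ refutations have read-$k$ refutations of
  size~$2^{(\theta+o(1))n}$. We also prove that, for every $\eps>0$, some such
  formulas, of polynomial size and logarithmic width, require read-$k$
  size~$2^{(\theta-\eps)n}$. Thus the $(k+1)$st copy can bring the size down
  from roughly~$2^{n/k}$ to polynomial, and the exponent~$1/k$ is optimal.
  With wider, nonexplicit formulas, consecutive levels remain separated for
  $k\le n^{1/2-\eps}$. For $k\ge n/\log n$ they are within a polynomial factor
  of each other.
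\end{abstract}

\noindent
{\small Keywords: \emph{resolution, regular resolution, read-$k$ resolution,
    effective simulation, proof complexity}}

\section{Introduction}

Regular resolution can be exponentially weaker than resolution~\cite{AJPU07},
but a small change to the formula removes the difference. Buss and
Yolcu~\cite{BY24} proved that regular resolution effectively simulates
resolution by means of the following transformation.

\begin{definition}[\cite{BY24}]
  Let $\Gamma$ be a formula and let $k\ge1$. For each variable~$x$
  of~$\Gamma$, take \emph{copies} $W[x,1],\dots,W[x,k]$, where $W[x,k]$ is~$x$
  and the others are new. The formula $f(\Gamma,k)$ consists of~$\Gamma$ and
  the $2$-clauses expressing $W[x,j]\leftrightarrow W[x,j+1]$ for all~$x$ and
  all $j<k$.
\end{definition}

Their theorem says that a short refutation of~$\Gamma$ of height~$h$ yields a
short regular refutation of~$f(\Gamma,h)$. At the other extreme,
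$f(\Gamma,1)$ is just~$\Gamma$. We ask what happens in between. Does every
additional copy help, and by how much? The question can be restated without
new variables.

\begin{definition}
  A resolution refutation is \emph{read-$k$} if on each of its paths every
  variable is resolved on at most $k$~times. We write $S_k(\Gamma)$ for the
  least size of a read-$k$ refutation of~$\Gamma$.
\end{definition}

Read-$1$ means regular. For a formula with $n$~variables, $S_1(f(\Gamma,k))$
and $S_k(\Gamma)$ agree up to a factor of~$O(kn)$
(Proposition~\ref{prop:copies}). So we are asking how $S_k$ compares
with~$S_{k+1}$. The closest earlier results are the following.
\begin{itemize}
\item Regular resolution was exponentially separated from resolution by
  Alekhnovich, Johannsen, Pitassi, and Urquhart~\cite{AJPU07}. Later
  work~\cite{Urq11,VEJN20} gives formulas with refutations of size~$s$ whose
  regular refutations have size $\exp(s/\poly(\log s))$.
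\item A read-$k$ refutation has height at most~$kn$. Supercritical tradeoffs
  between size and height~\cite{FPR22,BT26,GMRS24,dRFJNP24} therefore show
  that many copies are sometimes needed. Buss and Thapen~\cite{BT26} point out
  that small refutations of their formulas are highly irregular. To our
  knowledge, these results do not separate $k$ from~$k+1$.
\item Lower bounds of the form $2^{(1-\eps)n}$ are known, for formulas of
  constant width, in regular resolution~\cite{BI13}, when a small fraction of
  the variables may be repeated on each path~\cite{BoT17}, and for refutations
  of height at most~$n$~\cite{EI25}.
\item Thathachar~\cite{Tha98} separated read-$k$ from read-$(k+1)$ branching
  programs computing Boolean functions. A refutation instead solves the
  problem of finding a falsified clause, which his theorem does not cover.
\end{itemize}

In this work we determine the worst-case exponent for every fixed pair of
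levels. Let $k<K$ and $\theta=(K-k)/(K-1)$. A read-$K$ refutation of
size~$2^{o(n)}$ can be made read-$k$ in size~$2^{(\theta+o(1))n}$
(Theorem~\ref{thm:upper}). Conversely, for every $\eps>0$ there are explicit
polynomial-size formulas with $S_K=\poly(n)$ and $S_k\ge2^{(\theta-\eps)n}$
(Theorem~\ref{thm:lower}). For example, if three copies give a polynomial-size
regular refutation, then two copies give one of size about~$2^{n/2}$, and this
can be necessary. The case $k=1$, $K=2$ separates regular from read-$2$
resolution by $2^{(1-\eps)n}$ versus $\poly(n)$, so exhaustive search is
nearly optimal for regular resolution on these formulas. We also separate $k$
from $k+1$ when $k$ grows as fast as $n^{1/2-\eps}$
(Theorem~\ref{thm:growing}).

The bounds for fixed $k$ and~$K$ are tight in terms of the number of
variables. The formulas have width $O(\log n)$, and the degree of their
polynomial size depends on $K$ and~$\eps$. Hence we do not improve
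on~\cite{Urq11,VEJN20} in terms of formula size, or
on~\cite{BI13,BoT17,EI25} for constant width.

\section{Preliminaries}

Formulas are in conjunctive normal form, and clauses are not tautological. We
write $[n]=\{1,\dots,n\}$, and $\log$ has base~$2$. For a partial
assignment~$\rho$, we write $|\rho|$ for the size of its domain $\dom(\rho)$.
Variables outside the domain are \emph{free}.

A resolution refutation is a directed acyclic graph labeled with clauses in
the usual way, and a clause may label several nodes. Its \emph{size} is the
number of nodes, and its \emph{height} is the number of edges on a longest
path. We read refutations starting from the empty clause, as in the game view
of Pudl\'ak~\cite{Pud00}.

\begin{definition}
  A \emph{decision dag} for~$\Gamma$ is a finite directed acyclic graph with a
  root from which all nodes are reachable. Each node~$v$ \emph{stores} a
  partial assignment~$\rho_v$, and the root stores the empty one. There are
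  three kinds of nodes.
  \begin{itemize}[itemsep=0pt]
  \item At a \emph{leaf}, $\rho_v$ falsifies a clause of~$\Gamma$.
  \item A \emph{query node} queries a variable $x\notin\dom(\rho_v)$. For each
    $a\in\{0,1\}$ it has an edge labeled~$a$ to a node that stores a subset of
    $\rho_v\cup\{x\mapsto a\}$.
  \item An \emph{idle node} has one edge, to a node that stores a subset
    of~$\rho_v$.
  \end{itemize}
  The dag is \emph{read-$k$} if no path queries a variable more than
  $k$~times.
\end{definition}

\begin{remark}
  A refutation becomes a decision dag without idle nodes when each clause is
  replaced by the least assignment falsifying it. Conversely, given a decision
  dag, work from the leaves to derive for each~$v$ a clause falsified
  by~$\rho_v$. At an idle node, reuse the clause of the child. At a query
  of~$x$, reuse the clause of a child if it does not mention~$x$, and
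  otherwise resolve the two clauses on~$x$. This increases neither the size
  nor the number of times a variable is used on a path. Thus $S_k(\Gamma)$ is
  the least size of a read-$k$ decision dag for~$\Gamma$. In constructing
  dags, we discard unreachable nodes without comment.
\end{remark}

Let $L_v(x)$ be the largest number of queries of~$x$ on a path from the root
to~$v$, not counting a query at~$v$. This is the \emph{irregularity height}
of~\cite{BY24}. It never decreases along an edge, and it increases along the
edges leaving a query of~$x$. The next statement is implicit in~\cite{BY24}.

\begin{proposition}\label{prop:copies}
  If $\Gamma$ is unsatisfiable and has $n\ge1$ variables, then
  \[
    S_k(\Gamma)\le S_1(f(\Gamma,k))\le O(kn)\cdot S_k(\Gamma).
  \]
\end{proposition}
\begin{proof}
  Take a read-$1$ dag for~$f(\Gamma,k)$. Keep the nodes at which no two stored
  copies of a variable disagree, and rename every $W[x,j]$ to~$x$. If a node
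  queries a copy of~$x$ while storing another, make it idle and keep the edge
  that agrees with the stored value. The remaining leaves falsify no
  equivalence, so they falsify clauses of~$\Gamma$. The queries of~$x$ on a
  path come from distinct copies, which proves the first inequality.

  For the second, take a read-$k$ dag for~$\Gamma$. At node~$v$, store the
  value of each $x\in\dom(\rho_v)$ in the copy $W[x,L_v(x)]$, and replace a
  query of~$y$ by a query of $W[y,L_v(y)+1]$. A stored value is moved to the
  next copy by querying that copy, ending at a leaf if the two disagree and
  forgetting the older copy otherwise. Insert such moves along each edge as
  needed, and at each original leaf move all stored values to copy~$k$. This
  takes $O(kn)$ nodes per edge or leaf. On every path the copies of a variable
  are queried in strictly increasing order.
\end{proof}

\section{Main results}

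\subsection{Reducing the number of reads}

\begin{theorem}\label{thm:upper}
  Let $1\le k<K$ and $\theta=(K-k)/(K-1)$. If $\Gamma$ has $n$~variables and a
  read-$K$ refutation of size~$s$, then
  \[
    S_k(\Gamma)\le 3s\cdot
    \min\Bigl\{(1+\theta)^n,\ 2^{\theta n+\sqrt{n\ln s}}\Bigr\}.
  \]
\end{theorem}
\begin{proof}
  There are $K-1$ gaps between $K$ queries of a variable, and remembering its
  value across a gap saves a query. We will remember each variable across
  $K-k$ randomly chosen gaps.

  View the refutation as a decision dag~$\Pi$, and assume $s\ge2$, since
  otherwise the claim is trivial. For each variable~$x$ fix a set
  $G_x\subseteq[K-1]$ of size $K-k$. For each node~$v$ put
  \[
    P_v=\{x : L_v(x)\in G_x\}
    \qquad\text{and}\qquad
    D_v=\dom(\rho_v)\cup P_v.
  \]
  The new dag has a node $(v,\pi)$, storing~$\pi$, for every extension~$\pi$
  of~$\rho_v$ with domain~$D_v$. At the root, $D_v$ is empty. If $v$ is a
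  leaf, then so is $(v,\pi)$.

  Suppose that $v$ queries~$x$. If $x\in P_v$, then $(v,\pi)$ is idle, and we
  let $a=\pi(x)$. Otherwise $(v,\pi)$ queries~$x$, and we let $a$ be the
  answer. Let $e$ be the edge of~$\Pi$ that leaves~$v$ with label~$a$, and let
  $v'$ be its endpoint. The new dag forgets the variables outside~$D_{v'}$ and
  then queries, in a fixed order, the variables of~$D_{v'}$ that it does not
  store. All of these lie in~$P_{v'}$, and the process ends at a node
  $(v',\pi')$.

  Identify intermediate nodes that belong to the same edge~$e$ and store the
  same assignment. These assignments extend~$\rho_{v'}$, and the sequence of
  variables queried depends only on~$e$. So at most $2^{|P_{v'}|-j}$
  intermediate nodes of~$e$ have $j\ge1$ queries left to make. The size of the
  new dag is therefore at most
  \begin{equation}\label{eq:size}
    \sum_v\bigl(1+\operatorname{indeg}(v)\bigr)\,2^{|P_v|},
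    \qquad\text{where}\quad
    \sum_v\bigl(1+\operatorname{indeg}(v)\bigr)\le3s.
  \end{equation}

  To see that the new dag is read-$k$, fix a variable~$x$ and a path from the
  root, which follows a path of~$\Pi$. Charge a query of~$x$ to~$v$ if it is
  made either at $(v,\pi)$ or at an intermediate node of the edge
  entering~$v$. In the first case $v$ queries~$x$ and $L_v(x)\notin G_x$. In
  the second case $L_v(x)\in G_x$. In both cases $L_v(x)\le K-1$.

  Consider consecutive queries of~$x$, charged to $v$ and~$v''$. Between them
  $x$ is forgotten, on entering a node~$v'$ that comes after~$v$ and no later
  than~$v''$. Hence $L_{v'}(x)\notin G_x$. Moreover $L_{v'}(x)>L_v(x)$, in the
  first case because $v$ queries~$x$ and in the second because
  $L_v(x)\in G_x$. So the interval $(L_v(x),L_{v''}(x)]$ contains an element
  of $[K-1]\setminus G_x$. The intervals for different consecutive pairs are
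  disjoint, and this set has $k-1$ elements. Thus $x$ is queried at most
  $k$~times.

  Finally, choose the sets~$G_x$ uniformly and independently. For fixed~$v$,
  the events $x\in P_v$ are independent and have probability at most~$\theta$.
  The expectation of $2^{|P_v|}$ is thus at most $(1+\theta)^n$, and
  \eqref{eq:size} gives the first bound. By Hoeffding's inequality, $|P_v|$
  exceeds $\theta n+\sqrt{n\ln s}$ with probability at most~$s^{-2}$. For some
  choice this happens at no node, which gives the second bound.
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
  Fix $K\ge2$ and $\eps>0$. For all large~$n$ one can construct in time
  $\poly(n)$ a formula~$\Gamma_n$, with at most $n$~variables and width
  $O(\log n)$, such that the following hold.
  \begin{itemize}[itemsep=0pt]
  \item $S_K(\Gamma_n)=\poly(n)$.
  \item Every resolution refutation of~$\Gamma_n$ of height at most~$h$ has
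    size at least $2^{(Kn-h)/(K-1)-\eps n}$.
  \end{itemize}
  In particular, $S_k(\Gamma_n)\ge2^{((K-k)/(K-1)-\eps)n}$ for all
  $1\le k<K$.
\end{theorem}

The formulas describe $m$~registers, each holding a number below~$Km$. A
number~$u$ \emph{points to} register $u\bmod m$. The false claim is that the
number in each register points to a register holding a larger number. This is
the iteration (or sink-of-dag) principle, wound $K$~times around one set of
variables. Reusing variables to force long paths is the idea behind hardness
condensation~\cite{Raz16,FPR22,BT26}, and steering a path toward a forgotten
variable appears already in~\cite{AJPU07}. Here we must lose almost nothing,
both in counting queries and in passing from width to size.

\begin{definition}
  Let $K,m\ge2$ and $N=Km$. Let $T$ be a decision tree on $b$~bits with leaves
  labeled from $\{0,\dots,N-1\}$, in which no branch repeats a bit. Take
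  disjoint lists $X_0,\dots,X_{m-1}$ of $b$~variables each, called
  \emph{registers}. For a branch~$\lambda$ of~$T$, let $T(\lambda)$ be its
  label, and let $\lambda^i$ be the corresponding partial assignment to~$X_i$.

  The formula $\Gamma(K,m,T)$ has the following clauses for each register~$i$
  and branch~$\lambda$, where $j=T(\lambda)\bmod m$.
  \begin{itemize}[itemsep=0pt]
  \item If $j=i$, the clause negating~$\lambda^i$.
  \item If $j\ne i$, the clause negating $\lambda^i\cup\mu^j$, for each
    branch~$\mu$ with $T(\mu)\le T(\lambda)$.
  \end{itemize}
  For a total assignment~$\beta$, the \emph{value} $\val_i(\beta)$ of
  register~$i$ is the output of~$T$ on the bits that $\beta$ assigns to~$X_i$.
\end{definition}

\begin{lemma}\label{lem:easy}
  If $T$ has $\ell$~leaves, then $\Gamma(K,m,T)$ has at most $m\ell^2$
  clauses, each of width at most~$2b$, and a read-$K$ refutation of size at
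  most~$3m\ell^2$.
\end{lemma}
\begin{proof}
  The bounds on the clauses are immediate. We build a dag with a node
  $(i,\lambda)$, storing~$\lambda^i$, for each register and branch. From the
  root, run~$T$ on register~$0$ and go to the resulting node $(0,\lambda)$. At
  $(i,\lambda)$, let $j=T(\lambda)\bmod m$. If $j=i$, the node is a leaf.
  Otherwise run~$T$ on register~$j$, obtaining a branch~$\mu$. If
  $T(\mu)\le T(\lambda)$, a clause is falsified. If not, forget~$\lambda^i$
  and go to $(j,\mu)$. The graph is acyclic, since the labels increase, and it
  has at most $2\ell+2m\ell^2\le3m\ell^2$ nodes.

  On any path, $T$ is run on the registers pointed to by a sequence
  $u_0,u_1,\dots$, where $u_0=0$ and each later term is the output of the
  previous run. This sequence is strictly increasing. (If the first run
  outputs~$0$, there is no second run.) Only $K$ numbers below~$N$ point to a
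  given register, so the dag is read-$K$.
\end{proof}

For the lower bounds we move among assignments whose falsified clauses all
involve one register. Call a total assignment \emph{$u$-critical} if every
register has value at most~$u$, and whenever a register has value less
than~$u$, that value points to a register of strictly larger value. An
assignment that gives every register the value~$0$ is $0$-critical.

\begin{lemma}\label{lem:critical}
  Let $\beta$ be $u$-critical and let $j=u\bmod m$.
  \begin{enumerate}[label=(\alph*),itemsep=0pt]
  \item If $\rho\subseteq\beta$ falsifies a clause of $\Gamma(K,m,T)$, then
    $\rho\supseteq\mu^j$ for some branch~$\mu$.
  \item If $\beta'$ gives register~$j$ a value $u'>u$ and leaves the other
    values unchanged, then $\beta'$ is $u'$-critical.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Suppose that $\rho$ falsifies a clause included for register~$i$. Then
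  $\val_i(\beta)$ points to a register whose value is not larger, so
  $\val_i(\beta)=u$. The clause therefore contains the negation of a whole
  branch on register~$j$. This proves~(a).

  For~(b), all values are at most~$u'$, and only the registers $i\ne j$ need
  checking. If $\val_i(\beta)<u$, the condition on~$i$ persists because no
  value has decreased. If $\val_i(\beta)=u$, this value points to
  register~$j$, which now has value $u'>u$.
\end{proof}

We want $T$ to leave the value of a register undetermined until nearly all of
its bits are known. A function with this property is a zero-error disperser
for bit-fixing sources, and its existence is standard. Random gadgets also
underlie the lossless lifting of Efremenko and Itsykson~\cite{EI25}.

\begin{lemma}\label{lem:gadget}
  Let $n\ge2$, $d=\lceil3\log n\rceil$, $d\le b\le n$, and $N\le n$. In time
  $\poly(2^b,N)$ one can find a function $g\colon\{0,1\}^b\to\{0,\dots,N-1\}$
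  that takes all $N$ values on every subcube of dimension~$d$.
\end{lemma}
\begin{proof}
  For a uniformly random~$g$, the expected number of pairs consisting of a
  subcube and a value missed on it is at most
  $3^bN(1-1/N)^{2^d}\le3^nne^{-n^2}<1$. Fix the entries of~$g$ one at a time
  without increasing the conditional expectation. This expectation is a sum of
  at most $3^bN$ terms, each of which is zero or $(1-1/N)^j$ with $j\le2^b$,
  so it can be computed exactly within the time bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Let $H$ be the binary entropy function, and fix a rational
  $\delta\in(0,1/2]$ with $\delta+H(\delta)\le\eps/2$. Put
  \[
    d=\lceil3\log n\rceil,\qquad
    b=\lceil(K+1)d/\delta\rceil,\qquad
    m=\lfloor n/b\rfloor,\qquad N=Km\le n.
  \]
  Let $T$ be the complete decision tree of depth~$b$ for the function of
  Lemma~\ref{lem:gadget}, and let $\Gamma_n=\Gamma(K,m,T)$. Since
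  $b=O(\log n)$, Lemmas~\ref{lem:easy} and~\ref{lem:gadget} give everything
  except the lower bound.

  Let $\Pi$ be a refutation of size~$s$ and height at most~$h$, viewed as a
  decision dag, and put
  \[
    w=\frac{Km(b-d)-h}{K-1}.
  \]
  We will show that every assignment~$\alpha$ to the $mb$~variables is within
  Hamming distance $\delta mb$ of an assignment that extends some~$\rho_v$
  with $|\rho_v|\ge w$.

  \medskip\noindent\emph{The walk.}
  Fix~$\alpha$. We walk from the root of~$\Pi$, keeping a total
  assignment~$\beta$ and a \emph{clock}~$u$. Let $\rho_t$ be the assignment
  stored at the node reached at time~$t$, that is, after $t$~queries. A
  register is \emph{full} at time~$t$ if $\rho_t$ leaves at most~$d$ of its
  variables free. The \emph{current} register is $u\bmod m$. The invariant is
  that $\beta$ extends~$\rho_t$, that $\beta$ is $u$-critical, and that the
  current register has at least $d$ free variables.

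  Initially $u=0$, and $\beta$ is obtained from~$\alpha$ by changing at most
  $d$~bits in each register so that all values are~$0$. At time~$t$ we do the
  following.
  \begin{description}
  \item[Step 1:] If the current register is not full, go to Step~2. Otherwise
    let $u'$ be the least number with $u<u'<N$ that points to a register that
    is not full. If there is none, set the clock to~$N$ and stop. If there is
    one, change~$\beta$ within $d$ free variables of the current register so
    that its value becomes~$u'$, and then set the clock to~$u'$.
  \item[Step 2:] Let $x$ be the variable queried at the present node, and
    follow the edge labeled~$\beta(x)$.
  \end{description}
  The change in Step~1 is possible by the choice of~$T$, and it preserves the
  invariant by Lemma~\ref{lem:critical}(b). When Step~2 begins, the current
  register has more than $d$ free variables. By Lemma~\ref{lem:critical}(a)
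  the present node is not a leaf, so Step~2 is well defined. It assigns at
  most one more variable, so it too preserves the invariant. Since $\Pi$ is
  finite and acyclic, the walk eventually stops with the clock at~$N$.

  The clock advances at most $N$ times. Hence the distance from $\beta$
  to~$\alpha$ never exceeds
  \begin{equation}\label{eq:distance}
    dm+dN=(K+1)dm\le\delta mb.
  \end{equation}

  \medskip\noindent\emph{Counting queries.}
  For $0\le u<N$, let $\tau(u)$ be the time at which the clock first
  exceeds~$u$. The function~$\tau$ is nondecreasing. By the choice of~$u'$ in
  Step~1, register $u\bmod m$ is full at time~$\tau(u)$. Put $t_0=0$ and
  $t_r=\tau(rm-1)$ for $r\in[K]$. \emph{Round~$r$} consists of the queries
  made at times~$t$ with $t_{r-1}\le t<t_r$.

  Register~$j$ is full at time $\tau((r-1)m+j)$, which lies in
  $[t_{r-1},t_r]$. At that time at least $b-d$ of its variables are stored.
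  Each of them was either stored at time~$t_{r-1}$ or queried in round~$r$.
  Summing over the registers gives
  \[
    (t_r-t_{r-1})+|\rho_{t_{r-1}}|\ge m(b-d).
  \]
  Now sum over $r\in[K]$. Since $t_K\le h$ and $\rho_0$ is empty,
  \[
    \sum_{r=1}^{K-1}|\rho_{t_r}|\ge Km(b-d)-h.
  \]
  Thus $|\rho_{t_r}|\ge w$ for some~$r$. The assignment~$\beta$ held at that
  time extends~$\rho_{t_r}$, and by~\eqref{eq:distance} it is within distance
  $\delta mb$ of~$\alpha$, as claimed.

  \medskip\noindent\emph{Counting assignments.}
  A partial assignment of size at least~$w$ has at most $2^{mb-w}$ total
  extensions. A Hamming ball of radius $\delta mb$ has at most
  $2^{H(\delta)mb}$ points. As $\alpha$ was arbitrary,
  \[
    2^{mb}\le s\cdot2^{mb-w}\cdot2^{H(\delta)mb},
  \]
  so $\log s\ge w-H(\delta)n$. Using $n-mb<b$, $K/(K-1)\le2$, and
  $2dm\le\delta n$, we get
  \[
    \log s\ge\frac{Kn-h}{K-1}-2b-(\delta+H(\delta))n
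    \ge\frac{Kn-h}{K-1}-\eps n
  \]
  for large~$n$. The last assertion of the theorem is the case $h=kn$.
\end{proof}

\subsection{A growing number of reads}

The formulas of Theorem~\ref{thm:lower} have polynomial size only for
constant~$K$. For growing~$K$ we use a tree with long branches but few leaves,
at the price of a weaker exponent. This tree is obtained nonconstructively.

\begin{theorem}\label{thm:growing}
  For every $\eps\in(0,1/2)$ there is a constant~$c$ such that, for all
  large~$n$ and all $1\le k\le n^{1/2-\eps}$, some formula~$\Gamma$ with at
  most $n$~variables and at most $n^c$ clauses satisfies
  \[
    S_{k+1}(\Gamma)\le n^c
    \qquad\text{and}\qquad
    S_k(\Gamma)\ge2^{\Omega(n^{1-\eps}/k^2)}\ge2^{\Omega(n^\eps)}.
  \]
\end{theorem}
\begin{proof}
  Put $K=k+1$, $d=\lceil n^\eps\rceil$, $b=2Kd$, $m=\lfloor n/b\rfloor$,
  $N=Km$, and $q=\lceil1/\eps\rceil+2$. For large~$n$ we have $b,N\le n$ and
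  $m\ge n^{1-\eps}/(16k)$.

  Color the $q$-subsets of~$[b]$ with the colors $0,\dots,N-1$ so that every
  $d$-subset contains a $q$-subset of each color. This is possible because a
  random coloring fails with probability at most $n^{d+1}\exp(-(d/q)^q/n)$,
  which tends to~$0$ since $d^q/n\ge dn^\eps$. The tree~$T$ reads the bits in
  order until it has seen $q$~ones, and outputs the color of their set of
  positions. If there are fewer than $q$~ones, it reads all the bits and
  outputs~$0$. Thus:
  \begin{enumerate}[label=(\roman*),itemsep=0pt]
  \item for any $d$ positions and any value, some string with that value has
    all of its ones in those positions;
  \item every branch contains a~$1$ or assigns all $b$ bits.
  \end{enumerate}
  Let $\Gamma=\Gamma(K,m,T)$. The tree has at most $(b+1)^q$ leaves, so
  Lemma~\ref{lem:easy} gives the upper bounds.

  Let $\Pi$ be a read-$k$ refutation of~$\Gamma$ of size~$s$. For a partial
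  assignment~$\rho$, define $\wt_j(\rho)$ to be~$b$ if $\rho$ sets a variable
  of~$X_j$ to~$1$, and to be $|\dom(\rho)\cap X_j|$ otherwise. Let
  $\wt(\rho)=\sum_j\wt_j(\rho)$.

  We use a random restriction~$\eta$, in the manner of Beame and
  Pitassi~\cite{BP96}. Register~$0$ is \emph{live}. Independently, each other
  register is live or \emph{dead} with probability~$1/2$, and $\eta$ assigns
  to each dead register a uniformly random string with exactly one~$1$. Such a
  string has value~$0$. Let $J$ be the set of live registers. We claim that,
  for every~$\eta$, some node~$v$ has $\rho_v$ compatible with~$\eta$ and
  \begin{equation}\label{eq:heavy}
    \wt(\rho_v)\ge b|J|/(2k).
  \end{equation}

  \medskip\noindent\emph{The walk.}
  We adapt the walk from the proof of Theorem~\ref{thm:lower}. Call a register
  \emph{blocked} at time~$t$ if it is dead, is full, or has a variable set
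  to~$1$ by~$\rho_t$. We add to the invariant that $\beta$ extends~$\eta$, and
  that the current register is live and has no variable set to~$1$
  by~$\rho_t$. Initially $u=0$, and $\beta$ extends~$\eta$ by zeros.

  In Step~1, replace ``full'' by ``blocked.'' To give the current register the
  value~$u'$, overwrite it with a string from~(i) whose ones lie in free
  positions. The result extends~$\rho_t$, because $\rho_t$ has only zeros in
  that register.

  When Step~2 begins, the current register is not blocked. By~(ii) and
  Lemma~\ref{lem:critical}(a), the present node is not a leaf. Let $x$ be the
  variable it queries. If the register of~$x$ is not blocked, it has $d$ free
  variables other than~$x$. In this case, first overwrite it with a string of
  the same value whose ones lie among those variables. Then, in either case,
  follow the edge labeled~$\beta(x)$. A query to a register that is not
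  blocked is thus always answered~$0$, and the invariant is preserved.

  \medskip\noindent\emph{Counting queries.}
  As before, the clock reaches~$N$. Define $t_0,\dots,t_K$ and the rounds in
  the same way. Every register is then blocked at some time in each interval
  $[t_{r-1},t_r]$. Let $Q_{r,j}$ be the number of queries to register~$j$ in
  round~$r$. We show that
  \begin{equation}\label{eq:round}
    Q_{r,j}+\wt_j(\rho_{t_{r-1}})\ge b-d
    \qquad\text{for all $r\in[K]$ and $j\in J$.}
  \end{equation}
  If $j$ is blocked at time~$t_{r-1}$, the second term alone is at least
  $b-d$. Otherwise consider the first later time at which $j$ is blocked. All
  queries to~$j$ from time~$t_{r-1}$ until then were answered~$0$, so $j$ must
  be full. Each of its stored variables was stored at time~$t_{r-1}$ or
  queried in round~$r$, and \eqref{eq:round} follows.

  Since $\Pi$ is read-$k$, the walk makes at most $kb|J|$ queries to live
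  registers. Summing~\eqref{eq:round} gives
  \[
    kb|J|+\sum_{r=1}^{k}\wt(\rho_{t_r})\ge K(b-d)|J|
    =\bigl(k+\tfrac12\bigr)b|J|.
  \]
  Every $\rho_t$ is compatible with~$\eta$, so this proves~\eqref{eq:heavy}.

  \medskip\noindent\emph{Counting restrictions.}
  Fix a partial assignment~$\rho$ and a register $j\ne0$. If $\rho$ has no~$1$
  in that register, then $\eta$ contradicts~$\rho$ there with probability
  $\wt_j(\rho)/(2b)$. If it has a~$1$, the probability is at least
  $(1-1/b)/2$. In both cases it is at least $\wt_j(\rho)/(4b)$. By
  independence, $\rho$ is compatible with~$\eta$ with probability at most
  $\exp(-(\wt(\rho)-b)/(4b))$.

  With probability at least~$1/2$ we have $|J|\ge m/2$. In that event,
  \eqref{eq:heavy} gives a compatible node of weight at least $bm/(4k)$. A
  union bound over the nodes yields
  \[
    s\ge\frac12\exp\Bigl(\frac{m}{16k}-\frac14\Bigr)
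    \ge\frac12\exp\Bigl(\frac{n^{1-\eps}}{256k^2}-\frac14\Bigr).\qedhere
  \]
\end{proof}

Some restriction on~$k$ is necessary. With $K=k+1$, Theorem~\ref{thm:upper}
gives
\begin{equation}\label{eq:step}
  S_k(\Gamma)\le3e^{n/k}\,S_{k+1}(\Gamma),
\end{equation}
and the factor is polynomial once $k\ge n/\log n$. We have not settled the
intermediate range, nor whether wide clauses are needed.

\begin{question}
  Does read-$k$ resolution simulate read-$(k+1)$ resolution when
  $k=\lceil n^\gamma\rceil$ and $1/2\le\gamma<1$?
\end{question}

\begin{question}
  For every fixed~$k$, are read-$k$ and read-$(k+1)$ resolution exponentially
  separated by formulas of constant width?
\end{question}

\section{Corollaries}

We return to the transformation~$f$, and then record two consequences for
regular resolution itself.

\subsection{The value of one copy}

In the next statement, $n$ bounds the number of variables of~$\Gamma$ before
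copies are added.

\begin{corollary}
  Write $R_k(\Gamma)$ for the least size of a regular refutation
  of~$f(\Gamma,k)$.
  \begin{enumerate}[label=(\alph*)]
  \item For fixed $k\ge1$ and $\eps>0$, there are polynomial-size formulas
    with $R_{k+1}=\poly(n)$ and $R_k\ge2^{(1/k-\eps)n}$.
  \item For fixed $k\ge1$, all formulas with $R_{k+1}=2^{o(n)}$ have
    $R_k\le2^{(1/k+o(1))n}$.
  \item For fixed $\eps\in(0,1/2)$ and $1\le k\le n^{1/2-\eps}$, there are
    polynomial-size formulas with $R_{k+1}=\poly(n)$ and
    $R_k\ge2^{\Omega(n^\eps)}$.
  \item For $k\ge n/\log n$, all unsatisfiable formulas have
    $R_k\le\poly(k,n)\cdot R_{k+1}$.
  \end{enumerate}
\end{corollary}
\begin{proof}
  Take $K=k+1$, so that $\theta=1/k$. Combine Proposition~\ref{prop:copies}
  with Theorem~\ref{thm:lower}, Theorem~\ref{thm:upper},
  Theorem~\ref{thm:growing}, and~\eqref{eq:step}, respectively.
\end{proof}

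\subsection{Regular versus general resolution}

A complete decision tree gives every unsatisfiable formula with $n$~variables
a regular refutation of size less than~$2^{n+1}$. The existence of a short
general refutation does not lower this exponent, even if regularity is relaxed
to linear height.

\begin{corollary}\label{cor:optimal}
  For fixed $k\ge1$ and $\eps>0$, there are polynomial-size formulas of width
  $O(\log n)$, with at most $n$~variables, that have polynomial-size
  resolution refutations but require size $2^{(1-\eps)n}$ in height at
  most~$kn$. For $k=1$ the short refutations can be taken to be read-$2$.
\end{corollary}
\begin{proof}
  Choose $K>k$ with $(k-1)/(K-1)\le\eps/2$, taking $K=2$ if $k=1$. Apply
  Theorem~\ref{thm:lower} with $\eps/2$ in place of~$\eps$.
\end{proof}

\subsection{Identifying variables}

Buss and Yolcu deduced from their simulation that regular resolution is not
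closed under substitutions~\cite[Corollary~4.2]{BY24}. We can now measure the
failure: in the worst case, each identification of two variables costs a
factor of essentially~$2$.

\begin{corollary}
  If $\Delta'$ is obtained from an unsatisfiable formula~$\Delta$ by
  identifying $t$ disjoint pairs of variables and deleting tautological
  clauses, then
  \[
    S_1(\Delta')\le2^t\,(S_1(\Delta)+1).
  \]
  For every $\eps>0$ and infinitely many~$t$, there are such formulas with
  $S_1(\Delta)=\poly(t)$ and $S_1(\Delta')\ge2^{(1-\eps)t}$.
\end{corollary}
\begin{proof}
  For the upper bound, query the $t$ merged variables and never forget them.
  Each of the $2^t$ outcomes fixes all $2t$ paired variables of~$\Delta$.
  Continue with a copy of a read-$1$ dag for~$\Delta$ restricted by these
  values, in which the queries of paired variables have become idle.

  For the lower bound, let $\Gamma_n$ be given by Theorem~\ref{thm:lower} with
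  $K=2$, and let $t$ be its number of variables, so that $n-O(\log n)\le t\le
  n$. By Proposition~\ref{prop:copies}, the formula $\Delta=f(\Gamma_n,2)$ has
  a regular refutation of size $\poly(t)$. Identifying $W[x,1]$ with~$x$ for
  every~$x$ turns~$\Delta$ into~$\Gamma_n$, and
  $S_1(\Gamma_n)\ge2^{(1-\eps)n}$.
\end{proof}

\end{document}
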